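\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\begin{document}

\title{Reed-Muller subcodes under successive local decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find how many information bits must be removed from a Reed-Muller code $RM(r,m)$ of length $n$ and rate $R$ before it can be decoded window by window. The channel is any fixed binary memoryless symmetric channel of capacity $0<C<1$. A window decoder recovers at most $Q=n^{\delta}$ code symbols at a time from their channel outputs and all earlier decisions, with unlimited computation. For all orders $r$ and all $Q\to\infty$, the largest rate of a decodable subcode, linear or not, is asymptotically
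$\Pr\{Z\le\Phi^{-1}(R),\,Z'\le\Phi^{-1}(C)\}$,
where $Z,Z'$ are standard Gaussian variables with correlation $\sqrt\delta$. This rate is attained by deleting monomials. For $r\le(1/2-\gamma)m$ with fixed $\gamma>0$, the removal of a vanishing fraction of the information bits allows decoding with complexity $O(n\log\log n)$. For fixed $R$ and $Q=n^{o(1)}$ the best rate is $RC$, which can also be reached by ignoring all parity symbols. A weaker upper bound holds for all decoders that decide the bits in a fixed order from $Q$ nonadaptively chosen outputs each. The upper bounds concern the stated classes of decoders, not all polynomial-time algorithms.
\end{abstract}

\section{Introduction}

The words of the Reed-Muller code $RM(r,m)$ are the tables of Boolean polynomials of degree at most $r$ in $m$ variables. Its length, dimension and rate are
\[
n=2^m,\qquad k=k(r,m)=\sum_{i\le r}\binom mi,\qquad R=R(r,m)=k/n .
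\]
Each information bit is the coefficient of one monomial. Splitting on a variable gives the Plotkin form $(\mathbf u,\mathbf u+\mathbf v)$. After $j$ splittings a codeword is written as
\begin{equation}
z=\sum_{\mu}\mu(x_1,\dots,x_j)\,z_\mu(x_{j+1},\dots,x_m),\qquad \deg z_\mu\le r-\deg\mu ,
\label{split}
\end{equation}
where $\mu$ runs over the $2^j$ monomials in the first $j$ variables. Thus the node $\mu$ carries $k(r-\deg\mu,m-j)$ information bits.

Suppose that only a fraction $\theta$ of the nodes may be kept. It is best to keep those of low degree. Let $w_1\le\dots\le w_{2^j}$ be the degrees of the monomials $\mu$. Put
\[
G_j(t/2^j)=\sum_{i=1}^{t}k(r-w_i,m-j),\qquad t=0,\dots,2^j,
\]
and interpolate linearly. The function $G_j$ is nondecreasing and concave on $[0,1]$, with $G_j(0)=0$ and $G_j(1)=k$. Its limiting form will be
\[
\Gamma_\delta(R,\theta)=\Pr\{Z\le\Phi^{-1}(R),\ Z'\le\Phi^{-1}(\theta)\},
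\]
where $\Phi$ is the standard normal distribution function and $Z,Z'$ are jointly normal standard variables with correlation $\sqrt\delta$. Note that
\[
R\theta=\Gamma_0(R,\theta)\le\Gamma_\delta(R,\theta)\le\Gamma_1(R,\theta)=\min(R,\theta).
\]
We will show that this count of monomials also limits nonlinear subcodes and decoders unrelated to (\ref{split}), provided that each decoding step reads a limited number of channel outputs. Below $\log$ is binary and $H_2$ is the binary entropy function.

\section{Background}

RM codes of fixed rate achieve the capacity of symmetric channels under maximum-likelihood (ML) decoding \cite{kud,ree,abb}. Efficient algorithms are much weaker. \textit{Recursive decoding} \cite{dum} has complexity $O(n\log n)$ and corrects about $(d\ln d)/2$ errors at fixed rate, where $d=2^{m-r}$. On a fixed channel, recursive decoding and \textit{projection-aggregation decoding} \cite{fat} are known to work for orders up to about $\log m$. The \textit{algebraic algorithm} of \cite{ssv} reaches the orders $r=o(\sqrt m)$.

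Dumer \cite{dum} observed in simulation that recursion improves greatly when a few poorly protected information bits are set to zero. This \textit{expurgation} was developed in \cite{dsh}. When applied to the full space $RM(m,m)$, it gives the polar codes of Ar\i kan \cite{ari}. Hassani, Mori, Tanaka and Urbanke \cite{has} showed that a polar code of rate close to the capacity $C$ contains a fraction $C$ of the monomials of a fixed-rate RM code. Hence this particular expurgation removes a constant fraction of the bits. Bounds on the list size of successive cancellation are given in \cite{iva,cos}. Abbe, Sandon and Sprumont \cite{trm} obtain fast capacity-achieving codes from tensor products of RM codes.

In this paper we ask how few bits need to be removed if the subcode, the order of decoding and the stopping rule can all be chosen freely. For window decoders we give an asymptotically exact answer for every order. The subcodes that attain it are intersections of $RM(r,m)$ with tensor codes of the type used in \cite{trm}, and their decoding follows that paper. The main new part is the converse. It applies to all subcodes and uses no recursive structure in the decoder.

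\section{Decoding}

Throughout, we fix a binary memoryless symmetric channel of capacity $0<C<1$. As in \cite{dum}, the \textit{spread} $h$ of an output is the difference of the two posterior probabilities. The channel is a mixture of binary symmetric channels BSC$((1-|h|)/2)$, where $|h|$ is known to the receiver. We use the two parameters
\[
C=1-\E H_2\Big(\frac{1-|h|}2\Big),\qquad \eta=\E h^2 .
\]
They satisfy $C\le\eta<1$. For the erasure channel $\eta=C$, and for BSC$(p)$ we have $\eta=(1-2p)^2$.

A \textit{subcode with $K$ bits} is any map, linear or not, that takes a uniform message $U\in\{0,1\}^K$ to a word $z\in RM(r,m)$. The channel output is $y$. We write $z(P)$ and $y(P)$ for the restrictions to a set of positions $P$. Let the message be cut into consecutive groups of bits $U_1,U_2,\dots$

\medskip\noindent\textbf{Definition.}
A \textit{local decoder of width $Q$} chooses in step $i$ a set $P_i$ of at most $Q$ positions, depending only on $U_{<i}$. It estimates $U_i$ by an arbitrary function of $U_{<i}$ and $y(P_i)$. Its \textit{error rate} $\varepsilon$ is the expected fraction of wrong message bits when each step is given the true $U_{<i}$. It is a \textit{window decoder} if, in addition, $z(P_i)$ is determined by $U_1,\dots,U_i$ for every $i$.

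\medskip
The error rate does not exceed the block error probability of the same decoder run on its own decisions. No limit is placed on computation. In particular, each step may use all parity checks of $RM(r,m)$ to draw conclusions from the bits already found.

For example, let a linear subcode be recovered piece by piece, each piece from its own outputs and the earlier pieces. This is a window decoder, in which $U_i$ consists of those symbols of piece $i$ that are not determined by the preceding symbols. A general local decoder may also read positions that it leaves undecided, and may return to them any number of times. Thus $o(\log n)$ rounds of message passing on a graph of bounded degree give a local decoder of width $n^{o(1)}$.

Fano's inequality for each bit and the concavity of $H_2$ show that every local decoder satisfies
\begin{equation}
\sum_i I(U_i;y(P_i)\mid U_{<i})\ge(1-H_2(\varepsilon))K .
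\label{fano}
\end{equation}

\subsection{Replacing noise by erasures}

The first lemma is a known comparison of channels \cite{kor,pol}. Let $S_\theta\subseteq P$ contain each position independently with probability $\theta$.

\begin{lemma}\label{era}
Let $x$ be a random binary vector on $P$, and let $V$ be jointly distributed with $x$. Let $y$ be the channel output for the input $x$. Then
\[
I(V;y)\le\E\, I(V;x(S_\eta)),\qquad I(x;y)\le\E\, H(x(S_C)),
\]
where the expectations are taken over the random sets.
\end{lemma}

\begin{proof}
For a single symbol $x_a$ with any distribution,
\begin{equation}
I(V;y_a)\le\eta\, I(V;x_a),\qquad I(x_a;y_a)\le C\,H(x_a).
\label{one}
\end{equation}
For a BSC, the first inequality is the strong data processing inequality of \cite{ahl}. The second holds because $H(y_a)$ is a convex function of $H(x_a)$ \cite{wyn}. Averaging over $|h|$ gives (\ref{one}) in general.

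Now replace the channel, one position at a time, by an erasure channel that passes a symbol with probability $\theta$. Let $O$ denote the current observations at the positions other than $a$. The replacement at $a$ changes the information about $V$ from $I(V;O)+I(V;y_a\mid O)$ to $I(V;O)+\theta I(V;x_a\mid O)$. By (\ref{one}), applied conditionally on $O$, there is no decrease if $\theta=\eta$. The same is true if $V=x$ and $\theta=C$.
\end{proof}

\subsection{Erasures on cylinders}

A \textit{$j$-cylinder} is a set of positions $F=L^{-1}(A)$, where $L:\F_2^m\to\F_2^j$ is linear and onto, and $A\subseteq\F_2^j$.

\begin{lemma}\label{cyl}
The restriction of $RM(r,m)$ to a $j$-cylinder $F$ has dimension at most $G_j(|F|/n)$.
\end{lemma}

\begin{proof}
After a linear change of variables, $F=A\times\F_2^{m-j}$. Scan the monomials $\mu(x_1,\dots,x_j)$ by increasing degree, and retain those that are linearly independent on $A$ of the preceding ones. Exactly $|A|$ monomials are retained. On $A$, every monomial is a sum of retained monomials of the same or lower degree. Therefore each codeword agrees on $F$ with a sum of the form (\ref{split}) that involves only retained $\mu$. The dimension is at most the sum of $k(r-\deg\mu,m-j)$ over these $\mu$, which is at most $G_j(|A|/2^j)$.
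\end{proof}

The next lemma is our main inequality. It holds for every length.

\begin{lemma}\label{main}
Let $1\le j\le m$. Put $\pi=2^{-j}$ if $j<m$, and $\pi=0$ if $j=m$. If a subcode with $K$ bits has a local decoder of width $Q$ and error rate $\varepsilon$, then
\begin{equation}
(1-Q^2\pi)(1-H_2(\varepsilon))K\le G_j(\eta).
\label{loc}
\end{equation}
If this decoder is a window decoder, then also
\begin{equation}
(1-Q\pi)(1-H_2(\varepsilon))K\le G_j(C).
\label{win}
\end{equation}
\end{lemma}

\begin{proof}
Choose the surjection $L$ uniformly. Independently, put each point of $\F_2^j$ into $A$ with probability $\theta$, and let $F=L^{-1}(A)$. Two given distinct positions have the same image with probability $(2^{m-j}-1)/(2^m-1)\le\pi$. Below $\E$ averages over the random sets. Since $z$ is a function of $U$, the chain rule, Lemma \ref{cyl} and the concavity of $G_j$ give
\begin{equation}
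\sum_i\E\, I(U_i;z(F)\mid U_{<i})=\E\, H(z(F))\le G_j(\theta).
\label{sum}
\end{equation}
Fix $i$ and condition on a value of $U_{<i}$, so that $P=P_i$ is fixed.

First take $\theta=\eta$. With probability at least $1-Q^2\pi$, the map $L$ is injective on $P$. For each such $L$, the set $F\cap P$ is distributed as $S_\eta$. Lemma \ref{era} gives
\[
\E\, I(U_i;z(F))\ge(1-Q^2\pi)\,I(U_i;y(P)).
\]
Average over $U_{<i}$ and sum over $i$. Then (\ref{fano}) and (\ref{sum}) give (\ref{loc}).

For a window decoder take $\theta=C$. Let $P_L$ consist of the points of $P$ that share their image with no other point of $P$. Given $L$, the set $F\cap P_L$ is distributed as $S_C\cap P_L$, where $S_C\subseteq P$ is independent of $L$. Each point of $P$ lies in $P_L$ with probability at least $1-Q\pi$. By Shearer's inequality \cite{she}, every fixed $S\subseteq P$ satisfies
\[
\E_L\, H(z(S\cap P_L))\ge(1-Q\pi)H(z(S)).
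\]
Under our conditioning, $z(P)$ is a function of $U_i$. We may assume that $Q\pi\le1$, and then
\begin{align*}
\E\, I(U_i;z(F))&\ge\E\, H(z(F\cap P_L))\ge(1-Q\pi)\,\E\, H(z(S_C))\\
&\ge(1-Q\pi)\,I(z(P);y(P))=(1-Q\pi)\,I(U_i;y(P)).
\end{align*}
The last inequality is Lemma \ref{era}. Summing as before, we get (\ref{win}).
\end{proof}

\noindent\textit{Qualitative analysis.} A single decoding step cannot distinguish a random cylinder from independent erasures. For the whole code the two patterns are very different. At fixed rate, an independent set of density $\theta>R$ determines the codeword with high probability. A cylinder of the same density with $j=o(m)$ reveals only about $R\theta n$ bits, as the next lemma shows. Since every step still succeeds on the cylinder, the message cannot be longer than this.

\subsection{Counting the monomials}

\begin{lemma}\label{gau}
Fix $0<\theta<1$ and let $m\to\infty$, with arbitrary orders $0\le r\le m$. Let $0<\delta\le1$, $j\le m$, $j\to\infty$ and $j\sim\delta m$. Then
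\[
G_j(\theta)=(1+o(1))\,n\,\Gamma_\delta(R,\theta).
\]
Moreover, if $R\to0$ and $2\delta\ln(1/R)\to\lambda^2$ with $\lambda\in[0,\infty]$, then
\begin{equation}
\Gamma_\delta(R,\theta)/R\to\Phi(\Phi^{-1}(\theta)+\lambda).
\label{low}
\end{equation}
\end{lemma}

\begin{proof}
Put $a=\Phi^{-1}(R)$ and $b=\Phi^{-1}(\theta)$. Write $Z'=\sqrt\delta Z+\sqrt{1-\delta}Z''$, with $Z''$ independent of $Z$. If $R\to0$, then $a^2\sim2\ln(1/R)$, and $Z/a\to1$ in probability given $Z\le a$. Hence $\sqrt\delta Z\to-\lambda$. Also $\delta\to0$ if $\lambda$ is finite. This proves (\ref{low}).

Now choose uniformly a monomial of degree at most $r$. Let $D$ be its degree, and let $w$ be its degree in the first $j$ variables. Then $G_j(R(s,j))=k\Pr\{w\le s\}$ for each $s$. Take the largest $s$ with $R(s,j)\le\theta$. The ratio $G_j(\theta)/k$ lies between $\Pr\{w\le s\}$ and $\Pr\{w\le s+1\}$. Both $s$ and $s+1$ have the form
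\[
s'=j/2+(b+o(1))\sqrt j/2 .
\]
Since $\Gamma_\delta(R,\theta)/R\ge\theta$, it suffices to prove that $\Pr\{w\le s'\}-\Gamma_\delta(R,\theta)/R\to0$. We may pass to a subsequence on which $R\to R_0$ and $\delta\to\delta_0$.

Let $R_0>0$. For a monomial chosen among all $2^m$, the two standardized degrees converge jointly to normal variables with correlation $\sqrt{\delta_0}$. Therefore $R\Pr\{w\le s'\}\to\Gamma_{\delta_0}(R_0,\theta)$. The claim follows by the continuity of $\Gamma$.

Let $R_0=0$. Then $r=m/2-g$, where $g/\sqrt m\to\infty$. Pass to a subsequence on which $2g\sqrt j/m\to\lambda\in[0,\infty]$. For $1\le i\le r$,
\[
\frac{\Pr\{D=i-1\}}{\Pr\{D=i\}}=\frac{i}{m-i+1}\le1-\frac{2g}m .
\]
Thus $\E(r-D)\le m/(2g)=o(g)$, and $D=m/2-(1+o(1))g$ with probability tending to $1$. Given $D$, the variable $w$ is hypergeometric, with mean $jD/m$ and variance at most $j/4$.

If $\lambda=\infty$, Chebyshev's inequality gives $\Pr\{w\le s'\}\to1$. Hoeffding's bound $\ln(1/R)\ge2g^2/m$ shows that the limit in (\ref{low}) is also $1$.

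If $\lambda<\infty$, then $g=o(m)$ and $j=o(m)$. The variance of $w$ is then $(1+o(1))j/4$, and the central limit theorem for the hypergeometric law gives $\Pr\{w\le s'\}\to\Phi(b+\lambda)$. In the range $\sqrt m\ll g\ll m$ the binomial tail satisfies $\ln(1/R)\sim2g^2/m$. So (\ref{low}) gives the same limit.
\end{proof}

\subsection{Subcodes and their decoding}\label{alg}

We use the following theorem of Abbe and Sandon \cite[Theorem 1]{abb}. If the rates of a sequence of codes $RM(s,j)$, $j\to\infty$, have upper limit below $C$, then their ML block error probability is at most $2^{-2^{\Omega(\sqrt j)}}$.

For large $j$, let $s_0$ be the largest order for which $R(s_0,j)\le C$ and the ML block error probability is at most $2^{-5j}$. Ties are broken at random, so this probability is the same for all codewords. Successive rates $R(s,j)$ differ by $O(1/\sqrt j)$. Therefore
\begin{equation}
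R(s_0,j)\to C,\qquad j\to\infty .
\label{cap}
\end{equation}

Put $j_t=2^tj$ for $t\ge0$, and $s_t=\lfloor0.6j_t\rfloor$ for $t\ge1$. If $j>m/4$, let $T=0$. Otherwise let $T$ be the least $t\ge1$ with $j_t\ge5\log m$. For large $m$ we can choose disjoint groups of $j_0,\dots,j_T$ variables. Let $\mathcal S_j$ be spanned by the monomials of degree at most $r$ that have degree at most $s_t$ in group $t$ for every $t$.

A \textit{$t$-line} is the set of positions obtained by fixing all variables outside group $t$. On each $t$-line, a word of $\mathcal S_j$ belongs to $RM(s_t,j_t)$. The decoding is as follows.

\medskip
\noindent\textbf{1.} On each $0$-line, execute ML decoding of $RM(s_0,j)$.

\smallskip
\noindent\textbf{2.} For $t=1,\dots,T$, correct the current word on each $t$-line by bounded-distance decoding of $RM(s_t,j_t)$.

\medskip\noindent
Step 1 by itself is a window decoder of width $2^j$. Step 2 only removes its rare errors. Recursive bounded-distance decoding of an RM code of length $N$ takes $O(N\log N)$ operations \cite{lit}.

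\section{Summary of results}

In the first two theorems, $m\to\infty$ and the order $0\le r\le m$ depends on $m$ arbitrarily. The width is $Q=n^\delta\le n$, where $\delta$ may depend on $m$. We assume only that $Q\to\infty$.

\begin{theorem}\label{T1}
\textup{(a)} Subcodes of $RM(r,m)$ that have window decoders of width $Q$ with error rate $\varepsilon\to0$ satisfy
\[
K\le(1+o(1))\,n\,\Gamma_\delta(R,C).
\]
\textup{(b)} For $j=\lfloor\log Q\rfloor$, the subcodes $\mathcal S_j$ have such decoders, and their dimension is $(1+o(1))\,n\,\Gamma_\delta(R,C)$. The algorithm of Section \ref{alg} recovers the transmitted word of $\mathcal S_j$ with probability tending to $1$, in $O(n(2^Q+\log m))$ operations.
\end{theorem}

\begin{proof}
(a) Take $j=\min(m,\lceil\log Q+\sqrt{\log Q}\,\rceil)$ in (\ref{win}). Then $Q\pi\to0$ and $j\sim\delta m$, so Lemma \ref{gau} applies.

(b) The constraint on group $0$ leaves $G_j(R(s_0,j))$ monomials. By concavity and (\ref{cap}), this number is $(1-o(1))G_j(C)$. Let $t\ge1$. By Chebyshev's inequality, at most a fraction $25/j_t$ of all $2^m$ monomials violate the constraint on group $t$. Violation is an increasing event, whereas having degree at most $r$ is a decreasing one. By the Harris inequality, the same bound holds among the monomials of degree at most $r$. Thus the groups $t\ge1$ remove at most $25k/j=o(k)$ monomials. The dimension now follows from Lemma \ref{gau}, since $n\Gamma_\delta(R,C)\ge Ck$.

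Fix the transmitted word. Let $p_t$ be the largest error probability of a symbol after the $t$-lines have been decoded. We have $p_0\le2^{-5j}$, so Step 1 has vanishing error rate. Suppose that $p_{t-1}\le2^{-5j_{t-1}}=2^{-2.5j_t}$. The current symbols on a $t$-line depend on disjoint sets of outputs, so their errors are independent. Decoding of this line can fail only if it contains at least $e_t=2^{j_t-s_t-1}\ge2^{0.4j_t-1}$ errors. Hence, for large $j$,
\[
p_t\le(2^{j_t}p_{t-1})^{e_t}\le2^{-1.5j_te_t}\le2^{-5j_t}.
\]
If $T\ge1$, then $e_T\ge m^2/2$ and $p_T\le2^{-m^2/2}$. If $T=0$, then $p_0\le n^{-5/4}$. In both cases the block error probability is at most $np_T\to0$.

Exhaustive search in Step 1 takes $O(2^Q)$ operations per position. Step 2 takes $O(j+\log m)$ operations per position.
\end{proof}

\begin{theorem}\label{T2}
Subcodes of $RM(r,m)$ that have local decoders of width $Q$ with error rate $\varepsilon\to0$ satisfy
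\[
K\le(1+o(1))\,n\,\Gamma_{\min(2\delta,1)}(R,\eta).
\]
\end{theorem}

\begin{proof}
Take $j=\min(m,\lceil2\log Q+\sqrt{\log Q}\,\rceil)$ in (\ref{loc}) and apply Lemma \ref{gau}.
\end{proof}

For low rates the two classes of decoders have the same threshold for keeping almost all the bits.

\begin{corollary}\label{C1}
Let $R\to0$ and $Q\to\infty$. Subcodes with $K=(1-o(1))k$ bits and local decoders of width $Q$ with $\varepsilon\to0$ exist if and only if
\[
\frac{\log Q\cdot\log(1/R)}{\log n}\to\infty .
\]
In particular, after the deletion of a vanishing fraction of its monomials, $RM(r,m)$ can be decoded with vanishing block error probability and complexity
\[
\begin{array}{ll}
O(n\log\log n), & \text{if } r\le(1/2-\gamma)m \text{ for a fixed }\gamma>0,\\[2pt]
n^{1+o(1)}, & \text{if } (m/2-r)\sqrt{\log m}\,/m\to+\infty .
\end{array}
\]
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem \ref{T1}(b) and (\ref{low}). Conversely, let $\delta\ln(1/R)$ have a finite limit along a subsequence. Since $\eta<1$, Theorem \ref{T2} and (\ref{low}) bound $K/k$ away from $1$ on it. For the two complexity estimates use $\ln(1/R)\ge2(m/2-r)^2/m$, with $Q=\lfloor\log\log m\rfloor$ and $Q=\lfloor m/\log m\rfloor$, respectively.
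\end{proof}

From now on the rate is \textit{fixed}, meaning that $R$ tends to a limit in $(0,1)$. For $Q=n^{o(1)}$, the best rate of window decoding is $RC$. This rate can be obtained without the parity symbols of the RM code: fill an information set with words of a short code of rate close to $C$, and discard all other outputs. Thus the parity symbols give no asymptotic gain in rate to any window decoder of width $n^{o(1)}$. On the erasure channel, Theorem \ref{T2} extends this to all local decoders of that width. On every channel, keeping $(1-o(1))k$ bits requires width $n^{1-o(1)}$ for window decoders, and at least $n^{1/2-o(1)}$ for local decoders.

Complete recursion reads all $n$ outputs, but it obeys the same bound as local decoding. Consider a linear subcode with its positions permuted arbitrarily. Apply the Plotkin splitting down to length $1$ and process the $n$ leaf bits in the usual order. A leaf bit that is determined on the subcode by the preceding ones is computed from them, as in \cite{tri}. Each of the other $K$ leaf bits is decided by the sign of its recalculated likelihood.

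\begin{corollary}\label{C2}
Let the rate be fixed. If a linear subcode of $RM(r,m)$ is decoded by this recursion, in some order of positions, with vanishing block error probability, then $K\le(R\eta+o(1))n$.
\end{corollary}

\begin{proof}
Each node $a$ of the recursion has a synthetic channel of capacity $C_a$. This capacity is the mean of the capacities of the leaves below $a$, and the capacities polarize to $0$ and $1$ as the depth grows \cite{ari}. Each of the $K$ decided leaves has vanishing error probability given the preceding leaves. So its capacity is at least $1/2$ for large $m$.

Fix $\gamma>0$, and call a node \textit{bad} if $C_a<1-\gamma$. Choose a fixed depth $\ell$ at which the capacities of the bad nodes sum to at most $\gamma2^{\ell-1}$. Then at most $\gamma n$ decided leaves lie below bad nodes.

List in decoding order the symbols of the words at the $2^\ell$ nodes of this depth. Take as message bits the symbols that are not determined by the preceding ones. A node contributes as many message bits as it has decided leaves. The likelihood of a symbol at node $a$ is computed from $2^\ell$ outputs and the words at the earlier nodes. Its sign is wrong with probability at most $(1-C_a)/2$. We obtain a local decoder of width $2^\ell$ with $\varepsilon\le\gamma/2+\gamma n/K$.

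We may assume that $K\ge R\eta n$, so that $\varepsilon=O(\gamma)$. Apply (\ref{loc}) and Lemma \ref{gau} with $j=\lfloor\sqrt m\rfloor$, and then let $\gamma\to0$.
\end{proof}

A change of the erasure pattern gives the same bound for steps that use all outputs through a polynomial of low degree. Such estimates are a standard model in the study of computational thresholds \cite{sch}. Limited independence was used earlier for decoding lower bounds in \cite{har}.

\begin{theorem}\label{T3}
Let the rate be fixed and the channel be BSC$(p)$. Write the outputs and the message bits $u_1,\dots,u_K$ as $\pm1$. Suppose that for each $i$ and each value of $u_{<i}$ there is a real multilinear polynomial $f_i(y)$ of degree at most $D=2^{o(\sqrt m)}$, such that
$K^{-1}\sum_i\E(f_i(y)-u_i)^2\to0$. Then $K\le(R\eta+o(1))n$.
\end{theorem}

\begin{proof}
Put $h=1-2p$ and $s=\lceil\log 2D\rceil$. Fix an integer $c$ and a set $A\subseteq\F_2^c$ of density $\theta\in[\eta,\eta+2^{-c}]$. Take independent uniform words $g_1,\dots,g_c\in RM(s,m)$, and let
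\[
F=\{x:(g_1(x),\dots,g_c(x))\in A\}.
\]
The dual distance of $RM(s,m)$ exceeds $2D$. So the events $x\in F$ are $2D$-wise independent and have probability $\theta$.

Retain each point of $F$ independently with probability $\eta/\theta$. Put $y'_x=(-1)^{z_x}/h$ at the retained points and $y'_x=0$ elsewhere. Given the message, the $y'_x$ are $2D$-wise independent, and
\[
\E y'_x=h(-1)^{z_x}=\E y_x,\qquad \E(y'_x)^2=1=\E y_x^2 .
\]
Each monomial of $(f_i-u_i)^2$ has at most $2D$ variables, each in degree at most $2$. Hence the mean square errors do not change when $y$ is replaced by $y'$. The signs of the $f_i(y')$ therefore have vanishing error rate. Since $y'$ is computed from $z(F)$ and randomness independent of the message, Fano's inequality gives $(1-o(1))K\le\E\, H(z(F))$.

Let $F'$ be the complement of $F$, and put $k'=k(r-cs,m)$. Then $k'=k-o(n)$, since $cs=o(\sqrt m)$. Averaging over the translates of an information set shows that $RM(r-cs,m)$ has dimension at least $k'|F'|/n$ on $F'$. The indicator of $F'$ has degree at most $cs$. Multiplication by it embeds this restricted code into the words of $RM(r,m)$ that vanish on $F$. Thus
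\[
\E\, H(z(F))\le k-(1-\theta)k'=(R\theta+o(1))n .
\]
It remains to let $c\to\infty$.
\end{proof}

Finally, we show that $\eta$ cannot be replaced by $C$ in Theorem \ref{T2}. Write $p*q=p+q-2pq$.

\begin{theorem}\label{T4}
Let the channel be BSC$(p)$, and let $R\to R_0=1-H_2(q)$, where $0<q<1/2$. For any $\kappa<1-H_2(p*q)$ and $\varepsilon>0$ there is a constant $Q$ with the following property. For all large $m$, some subcode, in general nonlinear, has $K\ge\kappa n$ bits and a local decoder of width $Q$ with error rate at most $\varepsilon$.
\end{theorem}

As $R_0\to0$, the ratio $(1-H_2(p*q))/R_0$ tends to $(1-2p)^2=\eta$. So on a BSC the factor $\eta$ in the bound $R\eta$ for local decoders is the smallest one valid for all rates.

\begin{proof}
Choose a linear code $B$ of rate at least $\kappa$, whose length $Q$ is a power of two, with a syndrome decoder that errs with probability below $\varepsilon/2$ on BSC$(p*q)$. Take $q'<q$ so close to $q$ that the same holds on BSC$(p*q')$, and that $\gamma=H_2(q)-H_2(q')$ satisfies $Q\sqrt\gamma\le\varepsilon/2$.

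Let $z$ be uniform in $RM(r,m)$, and let $e$ be an independent noise vector of BSC$(q')$. By \cite{abb}, the sum $z+e$ determines $z$ with high probability. Hence
\[
H(z+e)=k+nH_2(q')-o(n)=(1-\gamma-o(1))n .
\]
Marton's inequality \cite{mar} states that a random vector in $\F_2^n$ of entropy $(1-\beta)n$ can be coupled with a uniform vector at mean Hamming distance at most $n\sqrt{(\beta\ln2)/2}$. So for large $m$ we can couple $(z,e)$ with a uniform $v$ in such a way that $z+e+v$ has mean weight at most $n\sqrt\gamma$.

Encode the message into a string $b$ of $n/Q$ words of $B$. Add an independent uniform vector $v_0$ to get $v=b+v_0$. Draw $(z,e)$ from its conditional law given $v$, and transmit $z$. If $e'$ is the channel noise, then
\[
y+v_0=b+(e+e')+(z+e+v).
\]
Here $e+e'$ is a noise vector of BSC$(p*q')$. The last term touches on average at most a fraction $Q\sqrt\gamma$ of the blocks. Syndrome decoding of each block therefore has error rate at most $\varepsilon$. By averaging, we can fix $v_0$ and the random choices of the encoder.
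\end{proof}

\section{Comparison}

Table 1 lists guarantees on a fixed channel. The third column is the fraction of the information bits of $RM(r,m)$ that is kept. Giving up a vanishing fraction of the bits extends the range of efficiently decodable orders from $o(\sqrt m)$ to $(1/2-o(1))m$. These codes have vanishing rate, so the comparison concerns the order and not the gap to capacity.

\medskip\noindent Table 1. Decoding of RM codes and their subcodes.\nopagebreak

\begin{center}\small
\begin{tabular}{|l|c|c|c|}\hline
Method & Order & Bits kept & Complexity\\\hline
Recursive \cite{dum} & up to about $\log m$ & $1$ & $n\log n$\\\hline
Algebraic \cite{ssv} & $o(\sqrt m)$ & $1$ & $n^{O(1)}$\\\hline
Corollary \ref{C1} & $(1/2-\gamma)m$ & $1-o(1)$ & $n\log\log n$\\\hline
Corollary \ref{C1} & $m/2-\omega(m/\sqrt{\log m})$ & $1-o(1)$ & $n^{1+o(1)}$\\\hline
Polar subcode \cite{has} & fixed rate & $C$ & $n\log n$\\\hline
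Theorem \ref{T1}, fixed $\delta>0$ & fixed rate & $\Gamma_\delta(R,C)/R$ & $n2^{n^\delta}$\\\hline
\end{tabular}
\end{center}

By Theorem \ref{T1}, the fraction $C$ kept by the polar subcode is already the best possible for windows of width $n^{o(1)}$. Table 2 shows what longer windows give for $R=C=1/2$. In this case the optimal fraction is $1/2+\pi^{-1}\arcsin\sqrt\delta$, with $\pi=3.14\ldots$

\medskip\noindent Table 2. Optimal window decoding for $R=C=1/2$.\nopagebreak

\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}\hline
Width & $n^{o(1)}$ & $n^{1/4}$ & $n^{1/2}$ & $n^{3/4}$ & $n^{1-o(1)}$\\\hline
Bits kept & $1/2$ & $2/3$ & $3/4$ & $5/6$ & $1$\\\hline
\end{tabular}
\end{center}

\section{Concluding remarks}

The observation of \cite{dum}, that a few deleted bits make decoding much easier, holds in a strong form for orders up to $(1/2-\gamma)m$. At fixed rate it fails for all local decoders of width $n^{o(1)}$, for complete recursion in any order of positions, and for low-degree estimates on a BSC. In each of these cases a constant fraction of the bits must be deleted.

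We have not settled whether a whole RM code of fixed rate can be decoded in polynomial time on a fixed BSC. Our upper bounds use the fact that the order of decisions does not depend on the received word. Gaussian elimination on the erasure channel lies outside these models, and it needs no expurgation below capacity.

Two gaps remain for general local decoders. One is the factor $2$ between the exponents $\delta$ and $2\delta$ in Theorems \ref{T1} and \ref{T2}. The other lies between $C$ and $\eta$. The subcodes of Theorem \ref{T4} exceed the rate $RC$ for small $R$, but we know no efficient encoder for them. It is open whether any linear subcode can exceed $RC$ with a local decoder of width $n^{o(1)}$.

\end{document}
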